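\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ang}[1]{\left\langle#1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}

\title{A short proof that every KKT point is globally optimal\\
in a class of nonconvex semidefinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nishioka and Kanno found a class of nonconvex semidefinite programs for which
the Karush--Kuhn--Tucker (KKT) conditions imply global optimality. We derive
their theorem from the definitions by a single estimate along a line segment.
The argument needs neither concavity of the Lagrangian, nor the gradient
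inequality, nor strict positivity of the trace inner product. It also applies,
unchanged, under weaker assumptions.
\end{abstract}

\noindent\textbf{Keywords:} semidefinite programming, KKT conditions,
generalized convexity\\
\textbf{2020 MSC:} 90C22, 90C26

\section{Introduction}

The KKT conditions are sufficient for global optimality well beyond convex
programming. Classical results cover quasiconvex and pseudoconvex data under
suitable hypotheses \cite{arrow61,mangasarian69}, and Martin \cite{martin85}
characterized the nonlinear programs with this property. In the semidefinite
setting, the basic nonconvex example is the minimization of the largest
generalized eigenvalue of two affine matrix functions \cite{boyd93}. Its
pseudoconvexity was established in \cite{nishioka_coap} through a formula for
the Clarke subdifferential.

Nishioka and Kanno \cite[Theorem~4.1]{nk} proved sufficiency for a wider class,
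in which a scalar $y$ is minimized under a matrix inequality that is concave in
the other variables and strictly increasing in $y$. Theirs is the only proof we
know at this generality, and it is already short. It bounds a concave scalar
function from above by the gradient inequality, and then bounds the same
function strictly from below by a separate argument.

This note makes two contributions.
\begin{itemize}
\item We prove the full theorem with one estimate in place of these two bounds:
a feasible point better than a KKT point would give $t\varepsilon\le o(t)$ as
$t\downarrow0$, for some $\varepsilon>0$.
\item We show that the omitted steps are not used implicitly. The same proof
covers problems for which the intermediate claims of the original proof fail.
\end{itemize}

Two ingredients are borrowed. Fixing $y$ at its KKT value, where a better point
makes the matrix constraint positive definite, comes from \cite{nk} and is close
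to the parametric approach to fractional programming \cite{dinkelbach67}.
Differentiating along a feasible segment is the classical way to treat
quasiconcave constraints \cite{arrow61,mangasarian69}; see also
\cite{lasserre10}. What we add is a comparison of the constraint matrix with its
$y$-derivative at the KKT point, which lets all the KKT equations be used in one
line.

Section~\ref{sec_prob} states the problem, and Section~\ref{sec_glob} contains
the proof. Section~\ref{sec_rel} compares it with the original one, and
Section~\ref{sec_conc} gives a summary.

\subsection*{Notation and definitions}

\begin{itemize}
\item $\Sn$ denotes the real symmetric matrices of order $n$, with
$\ang{X,Y}=\operatorname{tr}(XY)$.
\item We write $X\succeq Y$ (resp.\ $X\succ Y$) when $X-Y$ is positive
semidefinite (resp.\ definite).
\item For $F:\R^m\to\Sn$, the vector $\ang{\nabla F(x),Z}\in\R^m$ has entries
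$\ang{\partial F(x)/\partial x_i,Z}$. The partial derivative in $y$ is written
$\partial_y$.
\end{itemize}

\begin{dfn}[matrix concavity]
A map $F:\R^m\to\Sn$ is concave if
$F((1-t)x+tx')\succeq(1-t)F(x)+tF(x')$ for all $x,x'\in\R^m$ and $t\in[0,1]$.
\end{dfn}

Apart from linearity, we use one property of the inner product:
\begin{equation}\label{mono}
X\succeq Y,\ Z\succeq0\quad\Longrightarrow\quad\ang{X,Z}\ge\ang{Y,Z}.
\end{equation}
It holds because $\ang{X-Y,Z}$ is the trace of $Z^{1/2}(X-Y)Z^{1/2}\succeq0$.

\section{Problem setting}\label{sec_prob}

Given $A:\R^m\times\R\to\Sn$ and $B:\R^m\to\Sn$, the problem of \cite{nk} is
\begin{equation}\label{p}\tag{P}
\underset{x\in\R^m,\ y\in\R}{\text{minimize}}\quad y
\qquad\text{subject to}\quad A(x,y)\succeq0,\quad B(x)\succeq0.
\end{equation}
We call $x$ or $y$ feasible if it is a component of a feasible pair. The
hypotheses are exactly those of \cite{nk}.

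\begin{asm}\label{asm1}\leavevmode
\begin{enumerate}
\item[(a)] The map $B$, and the map $A(\cdot,y)$ for each feasible $y$, are
differentiable and concave.
\item[(b)] For each feasible $x$, the map $A(x,\cdot)$ is differentiable, and
$A(x,y')\succ A(x,y)$ whenever $y'>y$.
\end{enumerate}
\end{asm}

A typical instance is $A(x,y)=K(x)+yM(x)$, where $K$ and $M$ are affine and
$M(x)\succ0$ for feasible $x$. It models the maximization of the fundamental
frequency of a truss. This and other applications are described in
\cite[Section~3]{nk}.

\section{Global optimality of KKT points}\label{sec_glob}

A pair $(x^*,y^*)$ is a KKT point of Problem~\eqref{p} if there are multipliers
$Z,W\in\Sn$ such that
\begin{subequations}\label{kkt}
\begin{align}
&\ang{\nabla_xA(x^*,y^*),Z}+\ang{\nabla B(x^*),W}=0,\label{kkt1}\\
&\ang{\partial_yA(x^*,y^*),Z}=1,\label{kkt2}\\
&\ang{A(x^*,y^*),Z}=\ang{B(x^*),W}=0,\label{kkt3}\\
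&A(x^*,y^*)\succeq0,\quad B(x^*)\succeq0,\quad Z\succeq0,\quad W\succeq0.
\label{kkt4}
\end{align}
\end{subequations}

\begin{thm}[Nishioka and Kanno \cite{nk}]\label{thm}
If Assumption~\ref{asm1} holds, then every KKT point $(x^*,y^*)$ is a global
minimizer of Problem~\eqref{p}.
\end{thm}

\begin{proof}
Suppose that $(x,y)$ is feasible with $y<y^*$, and put
$D=\partial_yA(x^*,y^*)$. Since $A(x,y^*)\succ A(x,y)\succeq0$ and positive
definiteness is an open condition, $A(x,y^*)\succeq\varepsilon D$ for some
$\varepsilon>0$. On the segment $x_t=(1-t)x^*+tx$, $t\in[0,1]$, concavity and
feasibility give $A(x_t,y^*)\succeq tA(x,y^*)\succeq t\varepsilon D$ and
$B(x_t)\succeq0$. Hence, by \eqref{kkt2} and \eqref{mono},
\[
t\varepsilon=\ang{t\varepsilon D,Z}
\le\ang{A(x_t,y^*),Z}+\ang{B(x_t),W}=o(t)\qquad(t\downarrow0),
\]
because at $t=0$ the last sum has value zero by \eqref{kkt3} and derivative zero
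by \eqref{kkt1}. This contradicts $\varepsilon>0$.
\end{proof}

\begin{rmk}
Since $y^*$ stays fixed along the segment, joint differentiability of $A$ is not
needed. The matrix $D$ may be singular, and $A$ and $B$ may have different
orders. An additional constraint $Hx=h$ with multiplier $\mu$ is handled by
adding $\mu^\top(Hx_t-h)$, which is identically zero, to the last sum.
\end{rmk}

\section{Relation to the original proof}\label{sec_rel}

Nothing in this section is needed for Theorem~\ref{thm}. Both proofs use
\eqref{mono}, the relation $A(x,y^*)\succ0$ at a better point, and the function
\[
\ell(x)=\ang{A(x,y^*),Z}+\ang{B(x),W},
\]
which vanishes at $x^*$ together with its gradient. The proof in \cite{nk} then
takes four further steps.
\begin{enumerate}
\item Matrix concavity is converted into concavity of the two scalar terms of
$\ell$.
\item The gradient inequality for concave functions gives $\ell\le0$.
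\item Equation \eqref{kkt2} gives $Z\ne0$.
\item A positive definite matrix has a strictly positive inner product with a
nonzero positive semidefinite matrix, so $\ell>0$ at the better point.
\end{enumerate}
In our proof, the choice of $\varepsilon$ replaces Steps 3 and 4, and the limit
$t\downarrow0$ replaces Steps 1 and 2. The textbook proof of the gradient
inequality takes a limit of the same kind, but we do not reprove that inequality
for $\ell$. Indeed, our argument survives under hypotheses for which it is
false.

\begin{thm}\label{thm2}
Keep the differentiability requirements of Assumption~\ref{asm1} and the
concavity of $A(\cdot,y)$ for feasible $y$. Replace the concavity of $B$ and the
strict monotonicity of $A$ by the following conditions.
\begin{enumerate}
\item[(i)] The set $\{x\in\R^m\mid B(x)\succeq0\}$ is convex.
\item[(ii)] For any feasible pairs $(x,y)$ and $(x',y')$ with $y<y'$, there is
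$\varepsilon>0$ such that $A(x,y')\succeq\varepsilon\,\partial_yA(x',y')$.
\end{enumerate}
Then every KKT point is a global minimizer of Problem~\eqref{p}.
\end{thm}

\begin{proof}
The proof of Theorem~\ref{thm} uses the concavity of $B$ only to obtain
$B(x_t)\succeq0$, which now follows from (i). It uses strict monotonicity only
to obtain $\varepsilon$, which (ii) supplies with $(x',y')=(x^*,y^*)$.
\end{proof}

\begin{exm}[Steps 1 and 2 fail]
Let $m=n=1$, $A(x,y)=y-x$, and $B(x)=x+x^3$. The set in (i) is $[0,\infty)$,
and (ii) holds with $\varepsilon=y'-y$. The origin is a KKT point with $Z=W=1$,
so it is optimal by Theorem~\ref{thm2}. However, $\ell(x)=x^3$ is not concave,
and it is positive at every feasible $x\ne0$.
\end{exm}

\begin{exm}[Step 4 is unavailable]
Let $A(x,y)=K(x)+yM(x)$, where $K$ is affine and
$M(x)=M_0+\sum_{j=1}^mx_jM_j$ with $M_0,\dots,M_m\succeq0$. Let $B$ be affine,
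and suppose that $B(x)\succeq0$ forces every $x_j$ to be positive. This covers
the truss problem without the requirement that the mass matrix $M(x)$ be
nonsingular. If $M(x)$ is singular at a feasible $x$, then
Assumption~\ref{asm1}(b) fails, and increasing $y$ need not make $A(x,y)$
positive definite. Nevertheless, for feasible pairs $(x,y)$ and $(x',y')$ with
$y<y'$,
\[
A(x,y')\succeq(y'-y)M(x)\succeq(y'-y)\,c\,M(x'),\qquad
c=\min\{1,x_1/x_1',\dots,x_m/x_m'\}>0.
\]
Since $M(x')=\partial_yA(x',y')$, condition (ii) holds, and
Theorem~\ref{thm2} applies.
\end{exm}

\section{Conclusion}\label{sec_conc}

The theorem of Nishioka and Kanno follows from one comparison along a segment. A
better feasible point forces $\ell$ to grow at least linearly, whereas the KKT
conditions make it vanish to first order. As the original proof is short, the
saving in length is modest. The main simplification is that fewer auxiliary
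facts are used, and this is why the concavity of $B$ and the strict monotonicity
of $A$ can both be weakened with no extra work.

\end{document}
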